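\documentclass[12pt, a4paper, leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\frakA}{\mathfrak{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\m}{\mathsf{m}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Free extreme values with amalgamation]{Free extreme value distributions with amalgamation and convergence of densities}
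\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the spectral maximum of identically distributed variables that are free with amalgamation over a tracial von Neumann algebra $B$, and compute its $B$-valued distribution function for every sample size. We then classify the max-stable laws and find their domains of attraction, for samples whose scalar law lies in a max-domain of attraction and whose conditional tails are bounded by a multiple of the scalar tail. The second condition is automatic when $\dim B<\infty$. The max-stable laws are parametrized by normal states on von Neumann algebras that receive a homomorphism from $B$, and every type III factor with separable predual occurs for $B=M_2(\CC)$. Under the same assumptions, each limit law agrees with a max-stable law above a threshold, but need not be max-stable itself. When $\dim B<\infty$, the $B$-valued densities converge above this threshold under von Mises conditions.
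\end{abstract}

\maketitle

\section{Introduction}

The Fisher--Tippett--Gnedenko theorem says that normalized maxima of independent, identically distributed variables have three types of limit law (see \cite{R}). De Haan and Resnick \cite{HR82} showed that the densities converge as well under the von Mises conditions. Berman \cite{B62} treated exchangeable samples. These are conditionally independent, so the classical theory applies after conditioning, and the limits are mixtures of the three types. For max-stable processes, de Haan \cite{dH84} found a spectral representation by positive integrable functions.

The free theory is due to Ben Arous and Voiculescu \cite{BV06}. For a selfadjoint operator $X$ affiliated with a tracial $W^*$-probability space $(\calA,\tau)$, write $\one(X>x)$ for its spectral projection on $(x,\infty)$. The spectral maximum is defined by
$$
\one(X_1\lor\cdots\lor X_n>x)=\one(X_1>x)\lor\cdots\lor\one(X_n>x).
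$$
If the $X_i$ are free with distribution function $F$, the maximum has distribution function $(1-n(1-F))_+$. The nondegenerate limits of
$$
W_n=\frac{X_1\lor\cdots\lor X_n-b_n}{a_n}
$$
are, up to type, the {\it free extreme value distributions} $\Phi_\alpha^{\rm free}=(1-\lambda_\alpha)_+$, where
\begin{align*}
\lambda_\alpha(x):=\begin{cases}
x^{-\alpha},\quad x\in I_\alpha:=(0,\infty), & \alpha>0\quad\text{(Fr\'echet type)};\\
(-x)^{-\alpha},\quad x\in I_\alpha:=(-\infty,0), & \alpha<0\quad\text{(Weibull type)};\\
e^{-x},\quad x\in I_\alpha:=\R, & \alpha=0\quad\text{(Gumbel type)}.
\end{cases}
\end{align*}

This theory has since been connected with free point processes \cite{BK10} and random matrices \cite{BGCD10}, and extended to bi-free pairs \cite{V15,HW18}. Ueda proved limit theorems for max-infinitely divisible laws \cite{U19} and obtained rates of convergence \cite{U21}. Kindaichi and Ueda \cite{KU24} showed that, under the von Mises condition, the density of $W_n$ converges at an explicit rate to the density $\varphi_\alpha^{\rm free}$ of $\Phi_\alpha^{\rm free}$.

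The argument of \cite{KU24} starts from the formula $(1-n(1-F))_+$, and so it needs free samples. We ask what happens for the dependent samples that correspond to Berman's. By the free de Finetti theorem \cite{KS09}, these are the identically distributed sequences that are free with amalgamation over a von Neumann subalgebra $B$. Conditioning no longer reduces the problem to the scalar case. Even for $B=\CC^2$, the conditional distribution function of the sample does not determine the law of the maximum (Example \ref{ex:finite}).

Throughout, $B\subset\calA$ is a unital von Neumann subalgebra, and $X_1,X_2,\dots$ are the copies of $X$ in the free product of copies of $\calA$ amalgamated over $B$. We write $E$ for the trace-preserving conditional expectation onto $B$, $F$ for the scalar distribution function of $X$, and $\s(y)$ for the range projection of an operator $y$. The {\it $B$-distribution} of $X$ on a set $J\subset I_\alpha$ is the collection
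$$
E[\one(X>x_1)\beta_1\one(X>x_2)\cdots\beta_{k-1}\one(X>x_k)],\qquad x_l\in J,\ \beta_l\in B.
$$
Convergence in $B$-distribution on $J$ means convergence of these elements in $L^1(B,\tau)$. We take $J=I_\alpha$ unless another set is named. Only the projections $\one(X>x)$ matter, so we allow variables to have mass at $-\infty$.

\begin{theorem}\label{thm:main}
The first statement below holds for all $B$ and $X$. In the other three, assume that for some $C<\infty$
$$
n(1-F(a_nx+b_n))\to\lambda_\alpha(x)\ \ (x\in I_\alpha),\qquad E[\one(X>x)]\le C(1-F(x))\ \ (x\in\R).
$$
\begin{itemize}
\item {\bf Finitely many samples}. Let $n\ge2$, $p=\one(X>x)$ and $\gamma_n(g):=ng(n-1+g)^{-1}$. Then $E[\one(X_1\lor\cdots\lor X_n\le x)]$ is the largest positive $g\in B$ such that
$$
g+nE\big[\s(\gamma_n(g)^{1/2}p)\big]\le1.
$$
\item {\bf Max-stable laws}. Call $X$ max-stable if every $W_n$ has the $B$-distribution of $X$. Such $B$-distributions are in bijection with the isomorphism classes of minimal triples $\calT=(\calM,\pi,\psi)$. Here $\calM$ is a von Neumann algebra, $\pi:B\to\calM$ is a unital normal $*$-homomorphism, and $\psi$ is a normal state with $\psi\circ\pi$ dominated by a multiple of $\tau$. We write $Z_\calT$ for the corresponding variable. For $B=M_2(\CC)$, every properly infinite $\calM$ with separable predual occurs.
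\item {\bf Limit laws}. If $W_n$ converges in $B$-distribution, there is a unique minimal $\calT$ such that the limit agrees with $Z_\calT$ on $\{\lambda_\alpha\le v_*\}$, where $v_*\in(0,1]$ is determined by $\calT$. It agrees with $Z_\calT$ on all of $I_\alpha$ if the scalar law of $Z_\calT$ is $\Phi^{\rm free}_\alpha$. For $B=\CC^2$ there is a limit that is not max-stable.
\item {\bf Densities}. Suppose in addition that $W_n$ converges, that $\dim B<\infty$, and that the $B$-valued von Mises condition (Assumption \ref{as:vM}) holds. Then the $B$-valued density of $W_n$ converges to that of $Z_\calT$ uniformly on each compact subinterval of $\{\lambda_\alpha<v_*\}$ on which $na_nF'(a_n\cdot+b_n)\to\varphi^{\rm free}_\alpha$ uniformly.
\end{itemize}
\end{theorem}

The first statement is Theorem \ref{thm:finite}. The second and third are in Theorems \ref{thm:stable} and \ref{thm:types} and Examples \ref{ex:stable} and \ref{ex:overflow}; minimality is defined in Definition \ref{def:datum}. Theorem \ref{thm:types} also describes the domains of attraction. The last statement is proved, with a rate, in Theorem \ref{thm:density}.

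The type III algebras appear although all the samples are tracial. The rescaled tails of $X$ converge to a semifinite algebra, and changing the sample size acts on it by a flow that scales the trace. By Takesaki's duality theory, this algebra is the core of a von Neumann algebra $\calM$. The tail of $X$ becomes an element of Haagerup's space $L^1(\calM)$, which takes the place of de Haan's spectral function.

The work closest to Theorem \ref{thm:finite} is that of Belinschi, Bercovici and Liu \cite{BBL21}, who used subordination to derive relations satisfied by atoms of operator-valued free convolutions. Building on it, \cite[Theorem 2.2]{At27} gives a variational formula for the trace of the meet of two projections that are free over $B$. Our trace formula \eqref{eq:trace} is of that kind, and we do not claim it as new. The new point is the description of the conditional expectation itself as a largest solution, with no invertibility assumption. Section \ref{sec:stable} follows the idea of \cite[Section 5]{BV06} that extremal processes are range projections of free Poisson processes.

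\section{The case of finitely many samples (max-convolution powers)}

In this section, we fix $n\ge2$ and a projection $p\in\calA$ with copies $p_1,\dots,p_n$. Put $S=p_1+\cdots+p_n$, so that $\s(S)=p_1\lor\cdots\lor p_n$. For $t>0$, define
$$
\chi_t(y):=\frac{ty}{1+ty},\qquad G_t:=E[(1+tS)^{-1}],\qquad G:=E[1-\s(S)].
$$
As $t\to\infty$, we have $\chi_t(y)\uparrow\s(y)$ for every positive operator $y$, and hence $G_t\downarrow G$.

\begin{lemma}\label{lem:compare}
Let $g,g_0\in B$ be positive, with $g_0$ invertible. Suppose that
$$
g+c^{-1}g^{1/2}(g_0^{-1}-1)g^{1/2}\le1
$$
for every $c\ge1$ such that $g\le cg_0$. Then $g\le g_0$.
\end{lemma}
\begin{proof}
Take the least such $c$, and $\delta>0$ with $g_0\ge\delta$. The hypothesis reads $g^{1/2}(g_0^{-1}+c-1)g^{1/2}\le c$. Hence
$$
g\le c(g_0^{-1}+c-1)^{-1}\le\frac{c}{1+(c-1)\delta}\,g_0 .
$$
This contradicts the choice of $c$ unless $c=1$.
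\end{proof}

\begin{lemma}\label{lem:resolvent}
For positive $g\in B$, put
$$
K_t(g):=g+nE\big[\chi_t(\gamma_n(g)^{1/2}p\,\gamma_n(g)^{1/2})\big].
$$
Then $K_t(G_t)=1$, and $K_t(g)\le1$ implies $g\le G_t$.
\end{lemma}
\begin{proof}
Let $E_1$ be the expectation onto $W^*(B,p_1)$. By Voiculescu's subordination theorem \cite{V00}, for $\operatorname{Im}z>0$ there is $\omega(z)\in B$ with $E_1[(tS-z)^{-1}]=(tp_1-\omega(z))^{-1}$. Let $z\to-1$ and put $R=(1+tS)^{-1}$. Since $E_1[R]$ is invertible, we get $E_1[R]=(\beta+tp_1)^{-1}$ for some $\beta\in B$.

By symmetry, $tE[p_1R]=n^{-1}E[tSR]=(1-G_t)/n$. Applying $E$ to $(\beta+tp_1)E_1[R]=1$ therefore gives $\beta=\Gamma^{-1}$, where $\Gamma:=\gamma_n(G_t)$. Thus
\begin{equation}\label{eq:sub}
G_t=E[(\Gamma^{-1}+tp)^{-1}]=\Gamma^{1/2}\big(1-E[\chi_t(\Gamma^{1/2}p\Gamma^{1/2})]\big)\Gamma^{1/2}.
\end{equation}
Since $\Gamma^{-1/2}G_t\Gamma^{-1/2}=1-(1-G_t)/n$, this says that $K_t(G_t)=1$.

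For positive invertible $\gamma\in B$, put $H(\gamma):=E[(\gamma^{-1}+tp)^{-1}]^{-1}-\gamma^{-1}$. Then
$$
\big(1-E[\chi_t(\gamma^{1/2}p\gamma^{1/2})]\big)^{-1}=1+\gamma^{1/2}H(\gamma)\gamma^{1/2},
$$
and $(n-1)H(\Gamma)=\Gamma^{-1}-1$ by \eqref{eq:sub}. The variational formula for the Schur complement gives, for $\xi\in L^2(B)$,
$$
\langle H(\gamma)\xi,\xi\rangle=\inf\big\{\langle\gamma^{-1}\zeta,\zeta\rangle+t\|p(\xi+\zeta)\|_2^2:\ \zeta\in L^2(\calA)\ominus L^2(B)\big\}.
$$
So if $\gamma\le c\Gamma$ with $c\ge1$, then $H(\gamma)\ge c^{-1}H(\Gamma)$, and
\begin{equation}\label{eq:lower}
\big(1-E[\chi_t(\gamma^{1/2}p\gamma^{1/2})]\big)^{-1}\ge1+\frac{\gamma^{1/2}(\Gamma^{-1}-1)\gamma^{1/2}}{c(n-1)}.
\end{equation}
Applying this to $(1-\epsilon)\gamma+\epsilon\Gamma$ and letting $\epsilon\to0$, we see that \eqref{eq:lower} holds for all positive $\gamma\le c\Gamma$.

Now let $K_t(g)\le1$ and $\gamma=\gamma_n(g)$. The left side of \eqref{eq:lower} is at most
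$$
\Big(1-\frac{1-g}{n}\Big)^{-1}=1+\frac{1-\gamma}{n-1}.
$$
Lemma \ref{lem:compare}, applied to $\gamma$ and $\Gamma$, gives $\gamma\le\Gamma$. The inverse function of $\gamma_n$ is $y\mapsto n(n-1)/(n-y)-(n-1)$, which is operator monotone on $[0,1]$. Hence $g\le G_t$.
\end{proof}

\begin{theorem}\label{thm:finite}
The element $G=E[1-p_1\lor\cdots\lor p_n]$ is the largest positive $g\in B$ with
\begin{equation}\label{eq:subsol}
g+nE\big[\s(\gamma_n(g)^{1/2}p)\big]\le1.
\end{equation}
For $g=G$, the left side equals $\s(G)$. Moreover,
\begin{equation}\label{eq:trace}
\tau(G)=\max_f\{\tau(f)-n\tau(\s(fp))\},
\end{equation}
where $f$ runs over the projections of $B$, and the maximum is attained at $\s(G)$.
\end{theorem}
\begin{proof}
If $g$ satisfies \eqref{eq:subsol}, then $K_t(g)\le1$ for all $t$. So $g\le G_t$ for all $t$, and $g\le G$.

For $u\le t$ we have $\chi_u\le\chi_t$, and therefore
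$$
G_t+nE\big[\chi_u(\gamma_n(G_t)^{1/2}p\,\gamma_n(G_t)^{1/2})\big]\le1.
$$
Let $t\to\infty$ and then $u\to\infty$, in the strong topology. It follows that $G$ satisfies \eqref{eq:subsol}. Both terms on the left of \eqref{eq:subsol} are then supported in $f_0:=\s(G)$, so
\begin{equation}\label{eq:support}
G+nE\big[\s(\gamma_n(G)^{1/2}p)\big]\le f_0.
\end{equation}
The operators $\gamma_n(G)^{1/2}p$ and $f_0p$ have the same kernel. Taking traces gives $\tau(G)\le\tau(f_0)-n\tau(\s(f_0p))$.

For any projection $f\in B$, the projection $f-\s(fSf)$ is annihilated by $S$. Hence
$$
\tau(G)\ge\tau(f)-\tau(\s(fSf))\ge\tau(f)-n\tau(\s(fp)).
$$
This proves \eqref{eq:trace}. It also shows that the two sides of \eqref{eq:support} have the same trace, so they are equal.
\end{proof}

\begin{example}\label{ex:finite}
\begin{enumerate}
\item If $p$ commutes with $B$, then \eqref{eq:subsol} reads $g+n\s(g)E[p]\le1$, and $G=(1-nE[p])_+$. For $B=\CC$ this is the formula of \cite{BV06}.
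\item Let $B=\CC^2$ be the constant diagonal matrices in $M_2(\CC)\otimes L^\infty[0,1]$, and let $n=2$. Let $p$ project onto $(\cos\vartheta,\sin\vartheta)$, where $0<\vartheta<\pi/4$. Then $G=0$ by \eqref{eq:trace}. A diagonal projection with the same conditional expectation gives $G=\diag(0,1-2\sin^2\vartheta)\neq0$ by (1).
\end{enumerate}
\end{example}

\section{The max-stable case (spectral representation)}\label{sec:stable}

In this section, we fix $\alpha\in\R$ and construct the max-stable laws. We work with the following class of samples.

\begin{assumption}\label{as:tail}
There are $a_n>0$, $b_n\in\R$ and $C<\infty$ such that
\begin{enumerate}
\item[(A-1)] $n(1-F(a_nx+b_n))\to\lambda_\alpha(x)$ for all $x\in I_\alpha$;
\item[(A-2)] $E[\one(X>x)]\le C(1-F(x))$ for all $x\in\R$.
\end{enumerate}
\end{assumption}

Condition (A-1) says that $F$ lies in a classical max-domain of attraction, and it follows from the von Mises conditions of \cite{KU24}. Condition (A-2) always holds when $\dim B<\infty$. It excludes, for example, the case where $X$ is affiliated with $B$ and all the $X_i$ coincide. We call $X$ {\it max-stable} if, with the constants of (A-1), every $W_n$ has the $B$-distribution of $X$.

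We recall some facts from \cite[Chapter II]{Te81} and \cite[Chapters X and XII]{Ta03}; see also \cite[Section 3]{HS90}. The {\it core} $\calN$ of a von Neumann algebra $\calM$ is its crossed product by a modular group. It has a faithful normal semifinite trace $\Tr$ and a dual flow $\theta$, with $\Tr\circ\,\theta_s=e^{-s}\Tr$ and $\calN^\theta=\calM$. The positive normal functionals $\psi$ on $\calM$ correspond bijectively to the positive $\Tr$-measurable operators $h$ with $\theta_s(h)=e^{-s}h$, the dual weight of $\psi$ being $\Tr(h\,\cdot)$. The projections $q(v):=\one(h>1/v)$, $v>0$, satisfy
\begin{equation}\label{eq:core}
\theta_s(q(v))=q(e^{-s}v),\qquad \Tr(q(v)y)=v\,\psi(y)\quad(y\in\calM).
\end{equation}
The second identity follows by evaluating the dual weight at $h^{-1}q(v)y$, since $\int\theta_s(h^{-1}q(v))\,ds=v\,\s(h)$.

A {\it monomial} is a formal expression $\m=\beta_0[v_1]\beta_1\cdots[v_k]\beta_k$ with $k\ge1$, $\beta_l\in B$ and {\it levels} $v_l>0$. For a family $Y=(Y(v))_{v>0}$ of operators, $\m(Y)$ is obtained by substituting $Y(v)$ for $[v]$. We write $\m_\epsilon$ for the monomial with all levels multiplied by $\epsilon$.

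\begin{definition}\label{def:datum}
A {\it spectral datum} $\calT=(\calM,\pi,\psi)$ consists of a von Neumann algebra $\calM$, a unital normal $*$-homomorphism $\pi:B\to\calM$, and a normal state $\psi$ on $\calM$ such that $\psi\circ\pi\le C\tau$ for some $C$. We let $B$ act on $\calN$ through $\pi$, and denote by $\frakA\subset\calN$ the linear span of all the $\m(q)$. The datum is {\it minimal} if $\frakA$ is weakly dense in $\calN$. An {\it isomorphism} of data is an isomorphism of the algebras that matches the homomorphisms and the states.
\end{definition}

When $\psi$ is faithful, minimality means that the translates of $\pi(B)$ under the modular group of $\psi$ generate $\calM$.

Fix a datum. Define $\eta:L^1(\calN,\Tr)\to L^1(B,\tau)$ by $\tau(\beta\eta(y))=\Tr(\beta y)$ for $\beta\in B$. This map is positive and $B$-bimodular, and $\eta\circ\theta_s=e^{-s}\eta$. By \eqref{eq:core} we have $\eta(q(v))\le Cv$. The Cauchy--Schwarz inequality then gives
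\begin{equation}\label{eq:eta}
\|\eta(q(v)yq(v'))\|\le C\sqrt{vv'}\,\|y\|\qquad(y\in\calN),
\end{equation}
so $\eta(\frakA)\subset B$.

We use the operator-valued free Poisson construction (see \cite[Chapter 4]{Sp98}). Form the full Fock module of the $B$-bimodule $\frakA$ with inner product $\eta(y^*y')$. Let $l(y)$ be the creation operator, and let $d(y)$ be left multiplication by $y$ on the first tensor factor, with $d(y)=0$ on the vacuum summand. The operators
$$
\Pi(y):=l(y)+l(y^*)^*+d(y)+\eta(y),\qquad y\in\frakA,
$$
depend $B$-bimodularly on $y$. Their $B$-valued free cumulants for the vacuum expectation $E$ are
\begin{equation}\label{eq:cumulant}
\kappa(\Pi(y_1),\dots,\Pi(y_k))=\eta(y_1\cdots y_k).
\end{equation}
Also, $\Pi(y^*y)=(l(y)+d(y))^*(l(y)+d(y))\ge0$.

The state $\tau\circ E$ is a trace on the algebra generated by $B$ and the $\Pi(y)$. Indeed, a noncrossing partition whose first block is $\{1=i_1<\dots<i_j\}$ contributes $\Tr(y_{i_1}\beta_1\cdots y_{i_j}\beta_j)$ to a scalar moment, where $\beta_l\in B$ is the contribution of the gap after $i_l$. The rotated partition contributes the same number when $\Pi(y_1)$ is moved to the end. We may therefore regard the $\Pi(y)$ as elements of a tracial $W^*$-probability space containing $B$.

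\begin{lemma}\label{lem:dyson}
Let $y=z^*z$ with $z\in\frakA$, and put $G_t=E[(1+t\Pi(y))^{-1}]$ for $t>0$. Then
$$
G_t^{-1}=1+H_t(G_t),\qquad H_t(g):=t\,\eta\big(y^{1/2}(1+ty^{1/2}gy^{1/2})^{-1}y^{1/2}\big).
$$
Equivalently, $G_t+\eta(\chi_t(G_t^{1/2}yG_t^{1/2}))=1$. In particular, $\tau(\s(\Pi(y)))\le\Tr(\s(y))$.
\end{lemma}
\begin{proof}
For small $t$, expand the resolvent and sort the noncrossing partitions by their first block. By \eqref{eq:cumulant},
$$
G_t=1+\sum_{k\ge1}(-t)^k\eta\big(y(G_ty)^{k-1}\big)G_t=1-H_t(G_t)G_t.
$$
Both sides are real analytic in $t\ge0$, so the identity holds for all $t>0$. The second form follows from $g^{1/2}H_t(g)g^{1/2}=\eta(\chi_t(g^{1/2}yg^{1/2}))$. It gives $1-\tau(G_t)\le\Tr(\s(y))$, and we let $t\to\infty$.
\end{proof}

Put $S(v):=\Pi(q(v))$ and $P(v):=\s(S(v))$. Apply Lemma \ref{lem:dyson} to $q(v)$ and to $q(v')-q(v)$ for $v<v'$. It shows that $P$ is increasing, that $\tau(P(v))\le v$, and that $\tau(P(v')-P(v))\le v'-v$. Hence we can define a variable $Z_\calT$ by
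$$
\one(Z_\calT>x)=P(\lambda_\alpha(x)),\qquad x\in I_\alpha,
$$
placing any remaining mass at the left endpoint of $I_\alpha$. Its $B$-valued distribution function is $G(\lambda_\alpha(x))$, where $G(v):=E[1-P(v)]$. For positive $g\in B$ and projections $f\in B$, put
$$
L(g):=\eta\big(\s(g^{1/2}q(1))\big),\qquad\rho(f):=\Tr\big(\s(fq(1))\big).
$$

\begin{theorem}\label{thm:stable}
Let $\calT$ be a spectral datum.
\begin{enumerate}
\item $G(v)$ is the largest positive $g\in B$ with $g+vL(g)\le1$. Moreover,
$$
G(v)+vL(G(v))=\s(G(v)),\qquad\tau(G(v))=\max_f\{\tau(f)-v\rho(f)\},
$$
and the maximum is attained at $f=\s(G(v))$.
\item The number $v_*:=\sup\{v:\tau(P(v))=v\}$ lies in $[1/C,1]$. We have $\tau(P(v))=v$ for $v\le v_*$, and $\s(G(v))=1$ for $v<v_*$. The scalar law of $Z_\calT$ is $\Phi_\alpha^{\rm free}$ if and only if $v_*=1$, and this holds if and only if $\rho(f)\ge\tau(f)$ for all $f$.
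\item $Z_\calT$ satisfies Assumption \ref{as:tail} and is max-stable, with $(a_n,b_n)=(n^{1/\alpha},0)$ for $\alpha\ne0$ and $(a_n,b_n)=(1,\log n)$ for $\alpha=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Use Lemma \ref{lem:dyson} with $y=q(v)$. By scaling, $\eta(\s(g^{1/2}q(v)))=vL(g)$ and $\Tr(\s(fq(v)))=v\rho(f)$.

Suppose that $g+vL(g)\le1$. Then $g+g^{1/2}H_t(g)g^{1/2}\le1$. If $g\le cG_t$ with $c\ge1$, the definition of $H_t$ gives $H_t(g)\ge c^{-1}H_t(G_t)=c^{-1}(G_t^{-1}-1)$. By Lemma \ref{lem:compare}, $g\le G_t$ for all $t$, so $g\le G(v)$.

Next, $G_t+\eta(\chi_u(G_t^{1/2}q(v)G_t^{1/2}))\le1$ for $u\le t$. Let $t\to\infty$ and then $u\to\infty$. The arguments of $\eta$ converge in $L^1(\calN)$, because $\pi$ is normal and $q(v)$ has finite trace. As in Theorem \ref{thm:finite}, we obtain $G(v)+vL(G(v))\le f_0:=\s(G(v))$, and so $\tau(G(v))\le\tau(f_0)-v\rho(f_0)$. For every projection $f\in B$ we have $fS(v)f=\Pi(fq(v)f)$, and Lemma \ref{lem:dyson} gives
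$$
\tau(G(v))\ge\tau(f)-\tau(\s(fS(v)f))\ge\tau(f)-v\rho(f).
$$
Both identities follow.

(2) For $v<1/C$, the scalar $g=1-Cv$ satisfies $g+vL(g)\le1$. Hence
\begin{equation}\label{eq:bounded}
G(v)\ge1-Cv.
\end{equation}
For such $v$ we get $\s(G(v))=1$, and then $\tau(G(v))=1-v$ by (1). Thus $v_*\ge1/C$, and clearly $v_*\le1$.

The function $\tau(G(v))$ is convex by (1) and is at least $1-v$, so it equals $1-v$ on $(0,v_*]$. Let $v<v_*$ and $f_0=\s(G(v))$. The line $u\mapsto\tau(f_0)-u\rho(f_0)$ lies below $1-u$ on $(0,v_*)$ and touches it at $v$. The two lines coincide, so $f_0=1$. Each of the three conditions in the last sentence of (2) says that $\tau(G(1))=0$.

(3) These constants satisfy $\lambda_\alpha(a_nx+b_n)=\lambda_\alpha(x)/n$, so (A-1) follows from (2). By \eqref{eq:bounded} and (2), $E[P(v)]\le\min\{Cv,1\}\le C\tau(P(v))$, which gives (A-2).

Let $S_1,\dots,S_n$ be $B$-free copies of the family $S$. The family $(\sum_iS_i(v/n))_{v>0}$ has the same cumulants as $S$, because $n\eta(\m_{1/n}(q))=\eta(\m(q))$. Taking range projections, we find that
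\begin{equation}\label{eq:stability}
\big(P_1(v/n)\lor\cdots\lor P_n(v/n)\big)_{v>0}\ \text{ has the $B$-valued moments of }\ (P(v))_{v>0}.
\end{equation}
This is max-stability.
\end{proof}

The equation in (1) has the form of a regularized version of Tyler's equation for the scatter matrix \cite{Ty87}.

\begin{example}\label{ex:stable}
In (1) and (2), $D\in B$ is positive and injective, with $\tau(D)=1$.
\begin{enumerate}
\item ({\it Mixtures}) Let $B$ be abelian, $\calM=B$ and $\psi=\tau(D\,\cdot)$. Then $L(g)=\s(g)D$ and $G(v)=(1-vD)_+$. These are the direct analogues of Berman's limit laws.

\item ({\it Pure states}) Let $\calM$ be the algebra of all bounded operators on $L^2(B)$, and let $\psi$ be the vector state of $D^{1/2}$. For invertible $g$ we have $L(g)=g^{1/2}Dg^{1/2}/\tau(gD)$. Given $v<1$, choose $c>0$ such that $g=(1+cD)^{-1}$ has trace $1-v$. Then $g+vL(g)=1$. So $G(v)\ge g$ is invertible, and it has trace $1-v$ by Theorem \ref{thm:stable} (1). Hence
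$$
G(v)=(1+cD)^{-1},\qquad v_*=1.
$$
The state $\psi\circ\pi$ is the same as in (1).

\item ({\it Type III factors}) Let $B=M_2(\CC)$, and let $\calM_0$ be any properly infinite von Neumann algebra with separable predual. Put $\calM_1=M_2(\CC)\otimes\calM_0$ and $\calM=B\otimes\calM_1\cong\calM_0$.

By \cite{W69}, $\calM_0$ is generated by two selfadjoint elements $y_1,y_2$. We may take them positive and invertible with disjoint spectra. Let $\psi_1$ be a faithful normal product state on $\calM_1$ whose first factor has a non-diagonal density matrix $A$, and let $h_1$ be the corresponding operator. Scale $y=\diag(y_1,y_2)$ so that $\psi_1(y)=1$, and put $h_2=h_1^{1/2}yh_1^{1/2}$. Let $\pi(\beta)=\beta\otimes1$, and let $\psi$ correspond to $h=\frac12\diag(h_1,h_2)$.

This datum is minimal. Since $h$ is injective, the weak closure of $\frakA$ is $B\otimes W^*(h_1,h_2)$. The algebra $W^*(h_1,h_2)$ contains the bounded extension $z$ of $h_2^{1/2}h_1^{-1/2}$, and hence $z^*z=y$. So it contains $e_{jj}\otimes1$ and $e_{jj}\otimes y_j$ for $j=1,2$. It also contains
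$$
h_1^{it}(e_{11}\otimes1)h_1^{-it}=A^{it}e_{11}A^{-it}\otimes1,\qquad t\in\R.
$$
These elements generate $\calM_1$, and together with the $h_1^{it}$ they generate its core.

Here $\psi\circ\pi=\tau$, so $v_*=1$. All these variables $Z_\calT$ have the scalar law $\Phi_\alpha^{\rm free}$.
\end{enumerate}
\end{example}

\section{The case $n\to\infty$ (extremal types)}

In this section, $X$ satisfies Assumption \ref{as:tail}. For $v=\lambda_\alpha(x)$, put $p_n(v):=\one(X>a_nx+b_n)$. Let $S_n(v)$ be the sum of its first $n$ copies, and put $P_n(v):=\s(S_n(v))=\one(W_n>x)$. We first compare the maximum with a single sample at high levels.

\begin{lemma}\label{lem:small}
Let $p^1,\dots,p^k\in\calA$ be projections with $nE[p^l]\le c$, and let $\beta_l\in B$ be contractions. Let $S^l$ be the sum of $n$ copies of $p^l$, and put $P^l=\s(S^l)$.
\begin{enumerate}
\item The cumulant $\kappa=\kappa(S^1\beta_1,\dots,S^{k-1}\beta_{k-1},S^k)$ satisfies
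$$
\|\kappa\|\le16^kc,\qquad\big\|\kappa-nE[p^1\beta_1\cdots\beta_{k-1}p^k]\big\|\le16^kc^2/n.
$$
Moreover, $\|S^l\|\le64(1\lor c)$.
\item If $c\le1$, then for a constant $K$ depending only on $k$,
$$
\big\|E[P^1\beta_1\cdots\beta_{k-1}P^k]-nE[p^1\beta_1\cdots\beta_{k-1}p^k]\big\|_1\le Kc^{3/2}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By the Cauchy--Schwarz inequality, $\|E[p^lyp^j]\|\le\min\{1,c/n\}\|y\|$. So the nested moment of the $p^l$ attached to a noncrossing partition with $r$ blocks has norm at most $\min\{1,c/n\}^r$. Now $\kappa$ is $n$ times the corresponding cumulant of the $p^l$. There are at most $4^k$ noncrossing partitions, and their M\"obius coefficients are at most $4^k$ in absolute value. This gives the two bounds on $\kappa$. By the first of them, the $j$th moment of $S^l$ is at most $(64(1\lor c))^j$ for all $j$, which bounds the norm.

(2) Dropping the index $l$, we have $SP=S$ and $\tau(P)\le\tau(S)\le c$. Hence
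$$
\|S-P\|_2^2\le\tau(S^2)-\tau(S)=n(n-1)\tau(E[p]^2)\le c^2,
$$
and $\|S-P\|_1\le\|P\|_2\|S-P\|_2\le c^{3/2}$. We may therefore replace each $P^l$ by $S^l$ with an error $O(c^{3/2})$. By (1), the partitions with two or more blocks contribute $O(c^2)$ to $E[S^1\beta_1\cdots S^k]$, and the remaining one contributes $nE[p^1\beta_1\cdots p^k]+O(c^2)$.
\end{proof}

The proof of (2) also applies to the family $S(v)$ of a spectral datum. Its cumulants are bounded by \eqref{eq:eta}, and $\tau(S(v)^2)-\tau(S(v))=\tau(\eta(q(v))^2)\le(Cv)^2$. Thus, for every monomial $\m$,
\begin{equation}\label{eq:recover}
\eta(\m(q))=\lim_{\epsilon\to0}\epsilon^{-1}E[\m_\epsilon(P)]\qquad\text{in }L^1(B).
\end{equation}

We also need a scaling relation. Fix $\epsilon>0$ and put $n'=\lfloor\epsilon n\rfloor$. The projections $p_n(v)$ and $p_{n'}(\epsilon v)$ are comparable, and by (A-1) their traces differ by $o(1/n)$. Hence, as $n\to\infty$,
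\begin{equation}\label{eq:scaling}
\big\|nE[\m(p_n)]-\epsilon^{-1}n'E[\m_\epsilon(p_{n'})]\big\|_1\to0.
\end{equation}

\begin{lemma}\label{lem:reconstruct}
Suppose that $\Lambda(\m):=\lim_nnE[\m(p_n)]$ exists in $L^1(B)$ for every monomial $\m$. Then there is a minimal spectral datum with $\eta(\m(q))=\Lambda(\m)$ for all $\m$. It is unique up to isomorphism.
\end{lemma}
\begin{proof}
Consider the $*$-algebra spanned by the formal monomials, with selfadjoint symbols $[v]$. On it, $\tau\circ\Lambda$ is the limit of the positive traces $\m\mapsto n\tau(\m(p_n))$. Give the algebra the form $\tau(\Lambda(y^*y'))$ and divide by the null space. Passing to the limit from the $p_n$, we see that left multiplication by $\beta\in B$ has norm at most $\|\beta\|$, and that the left multiplications $q(v)$ by $[v]$ form an increasing family of projections. Since $[v]=[v]^2$ in the quotient, products span the quotient. So it is a Hilbert algebra.

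Its left von Neumann algebra $\calN$ has a faithful normal semifinite trace with $\Tr(\m(q))=\tau(\Lambda(\m))$, by \cite[Part I, Chapters 5 and 6]{D81}. The left multiplications $\pi(\beta)$ commute with all right multiplications, so they lie in $\calN$. The homomorphism $\pi$ is normal, because its vector functionals $\beta\mapsto\tau(\beta\Lambda(yy^*))$ are normal for a dense set of vectors $y$. By (A-1), $\Tr(q(v))=v$.

By \eqref{eq:scaling}, $\Lambda(\m_\epsilon)=\epsilon\Lambda(\m)$. Hence $\m\mapsto e^{s/2}\m_{e^{-s}}$ defines a unitary group. It is strongly continuous, since $\|q(v)-q(v')\|_2^2=|v-v'|$. It implements a flow $\theta$ on $\calN$ that fixes $\pi(B)$ and satisfies
$$
\theta_s(q(v))=q(e^{-s}v),\qquad\Tr\circ\,\theta_s=e^{-s}\Tr.
$$
Define $h\ge0$ by $\one(h>1/v)=q(v)$. Then $h$ is $\Tr$-measurable and $\theta_s(h)=e^{-s}h$.

By the structure theory of trace-scaling flows, $\calN$ is the core of $\calM:=\calN^\theta$. We recall the argument. Choose a maximal family of nonzero positive measurable operators $k_j$ with orthogonal supports and $\theta_s(k_j)=e^{-s}k_j$. The complement $z$ of their supports is $\theta$-invariant. If $z\neq0$, then $z\beta h\beta^*z\ne0$ for some $\beta\in B$, contrary to maximality. So $k=\bigoplus_jk_j$ is injective, and $\theta_s(k^{it})=e^{-ist}k^{it}$.

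We now use two results from \cite[Section X.2]{Ta03}. By Landstad's theorem, the existence of the unitaries $k^{it}$ means that $\calN$ is the crossed product of $\calM$ by $\operatorname{Ad}k^{it}$, with dual action $\theta$. Next, every $\theta$-invariant faithful normal semifinite weight on $\calN$ is a dual weight. So $\Tr(k\,\cdot)$ is dual to a weight on $\calM$, whose modular group is then $\operatorname{Ad}k^{it}$. Thus $(\calN,\Tr,\theta)$ is the core of $\calM$.

The operator $h$ now corresponds to a positive normal functional $\psi$ on $\calM$. By \eqref{eq:core}, $\psi(1)=1$ and $\psi(\pi(\beta))=\tau(\beta\Lambda([1]))$. So $\psi\circ\pi\le C\tau$ by (A-2). The datum is minimal by construction, and $\eta(\m(q))=\Lambda(\m)$.

For uniqueness, note that $\frakA$ is dense in $L^2(\calN)$ for any minimal datum. Indeed, its closure is invariant under left multiplication by $\calN$. A vector $\xi$ orthogonal to it thus satisfies $\xi y^*=0$ for all $y\in\frakA$, and so $\xi=0$. Given two minimal data with the same $\Lambda$, the map $\m(q)\mapsto\m(q')$ therefore extends to a unitary. It implements an isomorphism $\calN\to\calN'$ that takes $\pi$ to $\pi'$ and $q(v)$ to $q'(v)$. This isomorphism intertwines the flows, so it maps $\calM$ onto $\calM'$. It matches the states, because $\psi(y)=\langle yq(1),q(1)\rangle$ by \eqref{eq:core}.
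\end{proof}

\begin{theorem}\label{thm:types}
Under Assumption \ref{as:tail}, the following are equivalent.
\begin{enumerate}
\item[(i)] $W_n$ converges in $B$-distribution on $\{\lambda_\alpha<v_0\}$ for some $v_0>0$.
\item[(ii)] $nE[\m(p_n)]$ converges in $L^1(B)$ for every monomial $\m$.
\item[(iii)] There is a minimal spectral datum $\calT$ such that $nE[\m(p_n)]\to\eta(\m(q))$ in $L^1(B)$ for every $\m$.
\end{enumerate}
When these conditions hold, we also have the following.
\begin{enumerate}
\item[(a)] $W_n\to Z_\calT$ in $B$-distribution on $\{\lambda_\alpha\le v_*\}$. Up to isomorphism, $\calT$ is the only minimal datum for which $W_n\to Z_\calT$ on some set $\{\lambda_\alpha<v_0\}$.
\item[(b)] $W_n\to Z_\calT$ in $B$-distribution on $I_\alpha$ if and only if, for every $v>0$,
\begin{equation}\label{eq:rank}
\max_f\{\tau(f)-n\tau(\s(fp_n(v)))\}\to\max_f\{\tau(f)-v\rho(f)\}.
\end{equation}
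This condition always holds if $v_*=1$.
\item[(c)] If $X$ is max-stable, then it has the $B$-distribution of $Z_\calT$.
\end{enumerate}
Consequently, $\calT\mapsto Z_\calT$ is a bijection from the isomorphism classes of minimal data onto the $B$-distributions of max-stable variables that satisfy Assumption \ref{as:tail}.
\end{theorem}
\begin{proof}
Assume (i), and fix $\m$ and a small $\epsilon>0$. By Assumption \ref{as:tail}, Lemma \ref{lem:small} (2) applies to the projections in $\m_\epsilon(p_{n'})$, with $c=O(\epsilon)$ for large $n$. Together with \eqref{eq:scaling}, it gives
$$
\limsup_{n\to\infty}\big\|nE[\m(p_n)]-\epsilon^{-1}E[\m_\epsilon(P_{n'})]\big\|_1=O(\epsilon^{1/2}).
$$
The second term inside the norm converges by (i). Since $\epsilon$ is arbitrary, the first term is a Cauchy sequence. This proves (ii), and (iii) follows from Lemma \ref{lem:reconstruct}.

Assume (iii). By Lemma \ref{lem:small} (1), the cumulant maps of $S_n$ at fixed levels are bounded uniformly in $n$, and they converge pointwise in $L^1(B)$ to those of $S$. If $p,p'$ are projections with $nE[p]\le c$ and $nE[p']\le c$, then
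$$
n\|p\beta p'\|_1\le n\|p\beta\|_2\|p'\|_2\le c\|\beta\|_2.
$$
So the convergence persists when the coefficients $\beta_l$ depend on $n$, stay bounded in norm and converge in $L^1$. By induction, every nested term in the moment-cumulant formula converges. Hence $E[\m(S_n)]\to E[\m(S)]$ for all $\m$.

For fixed $v$, the operators $S_n(v)$ are uniformly bounded. Polynomial approximation therefore gives
\begin{equation}\label{eq:smooth}
E[\m(\chi_t(S_n))]\to E[\m(\chi_t(S))]\qquad(t>0).
\end{equation}
Since $P_n(v)\ge\chi_t(S_n(v))$, it follows that
\begin{equation}\label{eq:liminf}
\tau(P(v))\le\liminf_n\tau(P_n(v))\le\limsup_n\tau(P_n(v))\le\min\{v,1\}.
\end{equation}
Let $V$ be the set of $v$ for which $\tau(P_n(v))\to\tau(P(v))$. For $v\in V$,
$$
\lim_n\|P_n(v)-\chi_t(S_n(v))\|_1=\|P(v)-\chi_t(S(v))\|_1,
$$
and the right side tends to $0$ as $t\to\infty$. By \eqref{eq:smooth}, $W_n\to Z_\calT$ in $B$-distribution on $\lambda_\alpha^{-1}(V)$.

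By \eqref{eq:liminf} and Theorem \ref{thm:stable} (2), $V$ contains $(0,v_*]$, and $V=(0,\infty)$ if $v_*=1$. This proves (i) and the convergence in (a). By Theorems \ref{thm:finite} and \ref{thm:stable}, condition \eqref{eq:rank} says exactly that $v\in V$. This proves (b).

Suppose that $Z_\calT$ and $Z_{\calT'}$ have the same $B$-distribution on some set $\{\lambda_\alpha<v_0\}$. Then the two data have the same values $\eta(\m(q))$, by \eqref{eq:recover}. If both are minimal, they are isomorphic by the uniqueness argument of Lemma \ref{lem:reconstruct}. This completes (a) and shows that $\calT\mapsto Z_\calT$ is injective.

Finally, let $X$ be max-stable. Then (i) holds trivially, and by (a) the variables $X$ and $Z_\calT$ have the same $B$-distribution on $J=\{\lambda_\alpha\le v_*\}$. In particular, $1-F=\lambda_\alpha$ on $J$. Fix finitely many levels $v=\lambda_\alpha(x)$, and put $u_n(v)=\tau(p_n(v))$. For large $n$ we have $0<u_n(v)<v_*$, so the points $a_nx+b_n$ lie in $J$. Thus the $p_n(v)$ have the joint $B$-valued moments of the $P(u_n(v))$. By \eqref{eq:stability}, the $P_n(v)$ have those of the $P(nu_n(v))$. Since $nu_n(v)\to v$, we get $W_n\to Z_\calT$ on $I_\alpha$. This proves (c), and the bijection follows from Theorem \ref{thm:stable} (3).
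\end{proof}

For $B=\CC$, the only minimal datum has $\calM=\CC$, and we recover $\Phi_\alpha^{\rm free}$. In that case every nondegenerate limit law is max-stable \cite[Theorem 6.5]{BV06}. With amalgamation this fails, and condition \eqref{eq:rank} cannot be omitted.

\begin{example}\label{ex:overflow}
({\it A limit that is not max-stable}) Let $B=\CC^2$ as in Example \ref{ex:finite} (2). Let $R\ge2$ be a classical variable with $\mathbb P(R>x)=2/x$ for $x\ge2$, and put
$$
X=R\,\xi\xi^*,\qquad\xi=(\cos R^{-1},\sin R^{-1})^{T}.
$$
Assumption \ref{as:tail} holds with $\alpha=1$, $a_n=n$ and $b_n=0$. Since $\xi\to(1,0)^T$ as $R\to\infty$, condition (iii) holds with $\calM=\CC$ and $\pi$ the first coordinate. For this datum, $G(v)=\diag((1-2v)_+,1)$ and $v_*=1/2$.

By (a), $\|P_n(1/2)-e_{11}\|_2\to0$. So $P_n(v)$ lies asymptotically below $e_{11}$ for $v\le1/2$, and above it for $v\ge1/2$. In particular, it asymptotically commutes with $B$. Both coordinates of $\xi$ are nonzero, so \eqref{eq:trace} gives $\tau(P_n(v))=\min\{v,1\}$ for large $n$. Hence $W_n$ converges in $B$-distribution to $\diag(Y_1,Y_2)$, where $Y_1$ has tail $2/x$ on $[2,\infty)$ and $Y_2$ has tail $2/x-1$ on $[1,2]$.

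This limit is not stable under any affine normalization. The first entry forces $(a_n,b_n)=(n,0)$, and with these constants the second entry collapses to $0$.
\end{example}

\section{The case $\dim B<\infty$ (convergence of densities)}

In this section, $B$ is finite dimensional, and $X$ satisfies (A-1) and the equivalent conditions of Theorem \ref{thm:types}, with datum $\calT$. Let $\omega_F:=\sup\{x:F(x)<1\}$, and write $q=q(1)$.

\begin{assumption}\label{as:vM}
The function $F$ is $C^1$ with $F'>0$ in a left neighborhood of $\omega_F$. For $x$ in this neighborhood, put $u=1-F(x)$, $p_u=\one(X>x)$ and
$$
M_k(\beta,u):=E[p_u(\beta p_u)^k],\qquad k\ge0,\ \beta\in B.
$$
Assume that each $M_k(\beta,\cdot)$ is $C^1$, and that $\partial_uM_k(\beta,u)$ converges as $u\to0$.
\end{assumption}

By l'H\^opital's rule and Theorem \ref{thm:types} (iii), the limit is $\eta(q(\beta q)^k)$. For $0<r<1$, we measure the error by
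$$
\varepsilon_r(u):=\sum_{k\ge0}r^k\sup_{0<u'\le u}\ \sup_{\|\beta\|\le1}\big\|\partial_uM_k(\beta,u')-\eta(q(\beta q)^k)\big\|.
$$
Each term tends to $0$ as $u\to0$, since pointwise convergence of polynomials of fixed degree on $B$ is uniform on the unit ball. Since $\|p_u-p_{u'}\|_1=|u-u'|$, the $k$th term is at most a constant times $(k+1)r^k$. Hence $\varepsilon_r(u)\to0$ as $u\to0$.

Let $G_n(v)$ be the element $G$ of Theorem \ref{thm:finite} for the projection $p=p_{v/n}$.

\begin{lemma}\label{lem:C1}
Let $0<v_1<v_*$. Then $G$ is real analytic on $[0,v_1]$, where $G(0)=1$. For large $n$, the function $G_n$ is $C^1$ on $(0,v_1]$, and there is $r<1$ such that
$$
\sup_{0<v\le v_1}\big(\|G_n(v)-G(v)\|+\|G_n'(v)-G'(v)\|\big)=O\big(n^{-1}\lor\varepsilon_r(n^{-1})\big).
$$
\end{lemma}
\begin{proof}
By Theorem \ref{thm:stable} (2), $G(v_1)$ is invertible. Choose $r_1$ and $r$ with $\|1-G(v_1)\|<r_1<r<1$. Put
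$$
U=\{g=g^*\in B:\|1-g\|<r_1\},\qquad\Delta_n=n^{-1}\lor\varepsilon_r(n^{-1}).
$$
Since $G$ is decreasing and continuous, $G([0,v_1])$ is a compact subset of $U$.

For $\gamma\in B$ with $\|1-\gamma\|<1$, take inverses in the corners and define
$$
\Sigma(\gamma,u):=E[(p_u\gamma p_u)^{-1}]=\sum_{k\ge0}M_k(1-\gamma,u),\qquad\Sigma(\gamma):=\eta((q\gamma q)^{-1}).
$$
For $\|1-\gamma\|\le r$, both $\partial_u\Sigma(\gamma,u)$ and $u^{-1}\Sigma(\gamma,u)$ are within $\varepsilon_r(u)$ of $\Sigma(\gamma)$. These maps are holomorphic in $\gamma$. By Cauchy's estimates, the same bound holds, up to a constant, for their $\gamma$-derivatives on any smaller ball. Also, $\gamma_n(g)=g+O(n^{-1})$ in $C^1(U)$. Therefore the maps
\begin{align*}
\Psi_n(g,v)&:=g-1+n\gamma_n(g)^{1/2}\,\Sigma(\gamma_n(g),v/n)\,\gamma_n(g)^{1/2},\\
\Psi(g,v)&:=g-1+vg^{1/2}\Sigma(g)g^{1/2}
\end{align*}
satisfy
\begin{equation}\label{eq:C1}
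\|\Psi_n-\Psi\|_{C^1(U\times(0,v_1])}=O(\Delta_n).
\end{equation}

For a projection $p$ and positive invertible $\gamma$, we have $\s(\gamma^{1/2}p)=\gamma^{1/2}(p\gamma p)^{-1}\gamma^{1/2}$. So $\Psi(G(v),v)=0$ by Theorem \ref{thm:stable} (1). The projections $p_{v/n}$ and $p_n(v)$ are comparable, with traces differing by $o(1/n)$. Hence $G_n(v)\to G(v)$ by Theorem \ref{thm:types} (a). The convergence is uniform on $(0,v_1]$, because all these functions are $1$-Lipschitz for $\|\cdot\|_1$. For large $n$ we thus have $G_n(v)\in U$, and $\Psi_n(G_n(v),v)=0$ by Theorem \ref{thm:finite}.

We claim that $D_g\Psi$ is invertible at $g=G(v)$. Write $\Psi=g^{1/2}\Theta g^{1/2}$ with $\Theta=1+v\Sigma(g)-g^{-1}$. Since $\Theta$ vanishes at this point, it suffices to treat $D_g\Theta$. Let $\beta\in B$ be selfadjoint and nonzero, and put $y=g^{-1/2}\beta g^{-1/2}$ and $z=\s(g^{1/2}q)$. Since $v\eta(z)=1-g$,
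\begin{align*}
\tau(\beta\,D_g\Theta[\beta])&=\tau(y^2)-v\Tr(yzyz)\\
&\ge\tau(y^2)-v\Tr(y^2z)=\tau(y^2g)>0.
\end{align*}
This proves the claim. By compactness, the inverse is bounded uniformly for $v\in[0,v_1]$.

The implicit function theorem now shows that $G$ is real analytic. Since $G_n\to G$ uniformly, Taylor's formula and \eqref{eq:C1} give
$$
\|G_n(v)-G(v)\|=O(\|\Psi(G_n(v),v)\|)=O(\Delta_n).
$$
By \eqref{eq:C1}, $D_g\Psi_n$ is also invertible at $(G_n(v),v)$ for large $n$. Hence $G_n$ is $C^1$, with $G_n'=-(D_g\Psi_n)^{-1}\partial_v\Psi_n$. Comparing this with the same formula for $G'$ gives $\|G_n'-G'\|=O(\Delta_n)$.
\end{proof}

Put $v_n(x):=n(1-F(a_nx+b_n))$ and $w_n(x):=na_nF'(a_nx+b_n)$. Where $v_n<1$, the function $w_n$ is the density of the normalized maximum of scalar free samples. The $B$-valued densities of $W_n$ and $Z_\calT$ are
$$
\mathbf w_n(x):=\frac{d}{dx}E[\one(W_n\le x)],\qquad\mathbf w_\calT(x):=\frac{d}{dx}E[\one(Z_\calT\le x)].
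$$
We set $w_n(x)=0$ and $\mathbf w_n(x)=0$ when $a_nx+b_n\ge\omega_F$.

\begin{theorem}\label{thm:density}
Let $B$, $X$ and $\calT$ be as at the start of this section, and suppose that Assumption \ref{as:vM} holds. Let $J\subset I_\alpha$ be an interval on which $\varphi_\alpha^{\rm free}$ is bounded and $\sup_J\lambda_\alpha<v_*$. Put
$$
\delta_n:=\sup_{x\in J}\big(|v_n(x)-\lambda_\alpha(x)|+|w_n(x)-\varphi_\alpha^{\rm free}(x)|\big).
$$
Then there is $r<1$ such that, for sufficiently large $n$,
$$
\sup_{x\in J}\|\mathbf w_n(x)-\mathbf w_\calT(x)\|=O\big(n^{-1}\lor\varepsilon_r(n^{-1})\lor\delta_n\big).
$$
\end{theorem}
\begin{proof}
Choose $v_1$ strictly between $\sup_J\lambda_\alpha$ and $v_*$. By (A-1) and monotonicity, $v_n\to\lambda_\alpha$ uniformly on $J$, so $v_n\le v_1$ on $J$ for large $n$. The chain rule gives $\mathbf w_\calT=-G'(\lambda_\alpha)\varphi_\alpha^{\rm free}$. Where $v_n>0$, it also gives $\mathbf w_n=-G_n'(v_n)w_n$, and so
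\begin{align*}
\|\mathbf w_n-\mathbf w_\calT\|\le{}&\|G_n'(v_n)\|\,|w_n-\varphi_\alpha^{\rm free}|+\varphi_\alpha^{\rm free}\,\|G_n'(v_n)-G'(v_n)\|\\
&+\varphi_\alpha^{\rm free}\,\|G'(v_n)-G'(\lambda_\alpha)\|.
\end{align*}
By Lemma \ref{lem:C1}, the first and third terms are $O(\delta_n)$, and the second is $O(n^{-1}\lor\varepsilon_r(n^{-1}))$. Where $v_n=0$, we have $\mathbf w_n=0$ and $\varphi_\alpha^{\rm free}\le\delta_n$, so the bound holds there too.
\end{proof}

The quantity $\delta_n$ involves only the scalar law $F$. Its first term always tends to $0$, and its second term is the one estimated in \cite{KU24} under the scalar von Mises condition.

\begin{example}
Let $B\subset M_d(\CC)$ and $\calA=M_d(\CC)\otimes L^\infty[0,1]$. Let $R$ be a positive classical variable in a max-domain of attraction, with a continuous positive density near its right endpoint.
\begin{enumerate}
\item ({\it Rank one samples}) Let $X=R\,\xi\xi^*$, where $\xi$ is a random unit vector independent of $R$. Then $E[\m(p_n)]$ is a fixed element of $B$ times $\tau(p_n(\min_lv_l))$ for large $n$, so condition (ii) of Theorem \ref{thm:types} holds. Each $M_k(\beta,u)$ is linear in $u$, so $\varepsilon_r=0$. The rate in Theorem \ref{thm:density} is $O(n^{-1}\lor\delta_n)$.
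\item ({\it Multiples of a fixed matrix}) Let $X=RA$, where $A$ is positive definite with eigenvalues $\mu_j$, and suppose that the density of $R$ is regularly varying at infinity with index $-\alpha-1<-1$. Conditions (A-1) and (ii) follow from the regular variation of the tail of $R$. As functions of $x$, both $M_k$ and $1-F$ are fixed linear combinations of the $\mathbb P(R>x/\mu_j)$, the latter with positive coefficients. The ratio of their derivatives therefore converges, and Assumption \ref{as:vM} holds.
\end{enumerate}
\end{example}

\begin{remark}
When $v_*=1$, Theorem \ref{thm:types} identifies the whole limit law, and Theorem \ref{thm:density} covers every compact subinterval of the interior of its support. When $v_*<1$, we prove no convergence of densities on $\{\lambda_\alpha\ge v_*\}$. Nor do we classify the limits on that set when \eqref{eq:rank} fails, as it does in Example \ref{ex:overflow}.
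\end{remark}

\begin{thebibliography}{99}

\bibitem{BBL21} S. T. Belinschi, H. Bercovici and W. Liu, The atoms of operator-valued free convolutions, J. Operator Theory 85 (2021), 303--320.

\bibitem{BK10} G. Ben Arous and V. Kargin, Free point processes and free extreme values, Probab. Theory Related Fields 147 (2010), 161--183.

\bibitem{BV06} G. Ben Arous and D. V. Voiculescu, Free extreme values, Ann. Probab. 34 (2006), 2037--2059.

\bibitem{BGCD10} F. Benaych-Georges and T. Cabanal-Duvillard, A matrix interpolation between classical and free max operations. I. The univariate case, J. Theoret. Probab. 23 (2010), 447--465.

\bibitem{B62} S. M. Berman, Limiting distribution of the maximum term in sequences of dependent random variables, Ann. Math. Statist. 33 (1962), 894--908.

\bibitem{D81} J. Dixmier, Von Neumann Algebras, North-Holland, 1981.

\bibitem{HS90} U. Haagerup and E. St{\o}rmer, Equivalence of normal states on von Neumann algebras and the flow of weights, Adv. Math. 83 (1990), 180--262.

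\bibitem{dH84} L. de Haan, A spectral representation for max-stable processes, Ann. Probab. 12 (1984), 1194--1204.

\bibitem{HR82} L. de Haan and S. I. Resnick, Local limit theorems for sample extremes, Ann. Probab. 10 (1982), 396--413.

\bibitem{HW18} H.-W. Huang and J.-C. Wang, Bi-free extreme values, arXiv:1811.10007.

\bibitem{KU24} Y. Kindaichi and Y. Ueda, A note on convergence of densities to free extreme value distributions, arXiv:2405.09156.

\bibitem{KS09} C. K\"ostler and R. Speicher, A noncommutative de Finetti theorem: invariance under quantum permutations is equivalent to freeness with amalgamation, Comm. Math. Phys. 291 (2009), 473--490.

\bibitem{R} S. I. Resnick, Extreme Values, Regular Variation, and Point Processes, Springer, 1987.

\bibitem{Sp98} R. Speicher, Combinatorial theory of the free product with amalgamation and operator-valued free probability theory, Mem. Amer. Math. Soc. 132 (1998), no. 627.

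\bibitem{Ta03} M. Takesaki, Theory of Operator Algebras II, Springer, 2003.

\bibitem{Te81} M. Terp, $L^p$ spaces associated with von Neumann algebras, Notes, University of Copenhagen, 1981.

\bibitem{Ty87} D. E. Tyler, A distribution-free $M$-estimator of multivariate scatter, Ann. Statist. 15 (1987), 234--251.

\bibitem{U19} Y. Ueda, Limit theorems for classical, freely and Boolean max-infinitely divisible distributions, arXiv:1907.11996.

\bibitem{U21} Y. Ueda, Rates of convergence for laws of the spectral maximum of free random variables, arXiv:2105.08258.

\bibitem{V00} D. V. Voiculescu, The coalgebra of the free difference quotient and free probability, Internat. Math. Res. Notices (2000), no. 2, 79--106.

\bibitem{V15} D. V. Voiculescu, Free probability for pairs of faces IV: bi-free extremes in the plane, arXiv:1505.05020.

\bibitem{W69} W. Wogen, On generators for von Neumann algebras, Bull. Amer. Math. Soc. 75 (1969), 95--99.

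\bibitem{At27} The strong Atiyah conjecture for graphs of groups with arbitrary edge groups, preprint, arXiv:2612.50377.

\end{thebibliography}

\end{document}
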